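# On the Hardness of Constrained Open-World Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the mean probability of a relation makes an open-world probabilistic database more informative, but also harder to query. Friedman and Van den Broeck showed that one such constraint makes the upper probability of a particular safe query NP-hard to compute. We prove this theorem by exhibiting a single possible world, using the open-world threshold $\lambda=1$. One chain of inequalities then gives the result for every fixed rational $\lambda\in(0,1]$. Finally, we show that at $\lambda=1$ hardness already occurs for an inversion-free query. The companion claim that all such queries are tractable therefore fails unless P = NP.

## 1 Introduction

A recurring question in knowledge representation is how much one can add to a model before reasoning with it becomes intractable. Probabilistic databases offer a clear starting point, since their *safe* queries can be evaluated in polynomial time [Dalvi and Suciu, 2012]. These queries remain tractable when every missing fact may have any probability up to a threshold $\lambda$ [Ceylan et al., 2016].

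Friedman and Van den Broeck [2019], abbreviated FV below, sharpen this open-world model by bounding the mean probability of a relation. Their central complexity result, Theorem 5 of their paper, is that safety no longer guarantees tractability: a safe query $M_0$ becomes NP-hard.

Their proof, the only one we know of, is a reduction from 3-dimensional matching analysed in four stages:

1. An extreme-point argument restricts the added probabilities to $0$ and $\lambda$.
2. An exchange lemma compares completions that differ in one coordinate of one tuple.
3. Repeated exchanges are used to identify matchings as the optimal completions.
4. An inference algorithm for safe queries computes the value to test for.

In this work, we keep their encoding of a matching instance and remove all four stages. The query $M_0$ is always false when its unary relations are empty. Instead of comparing completions with one another, we ask whether this can be the *only* way for it to fail. At $\lambda=1$ a perfect matching achieves this, and without one we can point to another failing world. That proves the theorem as FV state it, with $\lambda$ part of the input. Their instances use $\lambda=0.8$, so we also give a direct count that covers every fixed positive rational threshold and likewise needs none of the four stages.

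Section 2 recalls the model. Section 3 states the results and explains the ideas behind them, including a separate correction concerning inversion-free queries. Section 4 discusses related work and remaining questions. Complete proofs are in Appendix A.

## 2 Background

This section fixes notation, which mostly follows FV.

### 2.1 Probabilistic Databases

Fix a set of predicates and a finite domain. A *probabilistic database* (PDB) $\mathcal P$ assigns probabilities to some of the ground atoms. The remaining atoms are *open*. In particular, an atom listed with probability $0$ is not open.

Once every atom has a probability, we draw a *world* by making each atom true independently with its probability. For a Boolean query $\mathsf Q$, we write $P(\mathsf Q)$ for the probability that this world satisfies $\mathsf Q$. All our queries are unions of conjunctive queries (UCQs).

### 2.2 Mean-Constrained Open Worlds

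An open-world database leaves us a choice of probabilities for the open atoms.

**Definition 1.** An *OpenPDB* $\mathcal G=(\mathcal P,\lambda)$ consists of a PDB and a threshold $\lambda\in[0,1]$. A *completion* of $\mathcal G$ gives each open atom $t$ a probability $p_t\in[0,\lambda]$.

**Definition 2.** A *mean tuple probability (MTP) constraint* $\Phi$ on a relation $R$ requires that, after completion, the ground atoms of $R$ have mean probability at most $\bar p$. A completion meeting this requirement is *feasible*. The *upper probability* $\overline P^{\Phi}_{\mathcal G}(\mathsf Q)$ is the maximum of $P(\mathsf Q)$ over feasible completions.

An MTP constraint is thus a *budget* on the sum of the $p_t$ over the open atoms of $R$. Our budgets will be positive, and the maximum is attained because $P(\mathsf Q)$ is a polynomial on a nonempty compact set. The query is fixed. The input consists of the domain, $\mathcal G$ and $\Phi$, with rational numbers written in binary.

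Our results also cover two variants of Definition 2 that appear in FV.

- They write the constraint with a strict inequality, although they treat the feasible set as closed. The supremum under the strict constraint equals our maximum, as one sees by scaling all $p_t$ by $1-\varepsilon$.
- They later allow only $p_t\in\{0,\lambda\}$. Each of our upper bounds holds for all feasible completions, and on yes-instances it is attained by a completion of this restricted kind. The reductions therefore apply unchanged.

## 3 Hardness of Exact MTP Query Evaluation

With the model in place, we turn to the theorem of FV, and then ask whether the threshold or the presence of an inversion is responsible for it.

### 3.1 A Safe Query with Inversion

The safe query studied by FV is

$$
\begin{aligned}
M_0=\exists x\exists y\exists z\;\;&(R(x,y,z)\wedge U(x))\vee(R(x,y,z)\wedge V(y))\vee(R(x,y,z)\wedge W(z))\\
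&\vee(U(x)\wedge V(y))\vee(U(x)\wedge W(z))\vee(V(y)\wedge W(z)).
\end{aligned}
$$

**Theorem 1** (FV, Theorem 5). *Given an OpenPDB $\mathcal G=(\mathcal P,\lambda)$ and one MTP constraint $\Phi$ on $R$, it is NP-hard to compute $\overline P^{\Phi}_{\mathcal G}(M_0)$.*

The only outside fact used in the proof is the NP-completeness of the following problem [Karp, 1972; Garey and Johnson, 1979].

**Definition 3.** An instance of *3-dimensional matching* consists of disjoint sets $X,Y,Z$ of $n\ge1$ nodes each, and a set of triples $T\subseteq X\times Y\times Z$. A *matching* is a set of triples no two of which share a node. The question is whether $T$ contains a *perfect* matching, meaning one of size $n$. Equivalently, we ask whether at most $n$ triples of $T$ can cover all $3n$ nodes.

Intuitively, the unary relations mark each node by a fair coin flip, and the budget pays for $n$ triples of $R$. If these triples cover every node, then any mark makes $M_0$ true. If they miss a node, then marking that node alone leaves $M_0$ false. At $\lambda=1$ this observation is the whole argument, and Appendix A.1 uses it to show that

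$$
\overline P^{\Phi}_{\mathcal G}(M_0)=1-8^{-n}\iff T\text{ contains a perfect matching}.
$$

### 3.2 Fixing the Threshold

Open-world thresholds are usually meant to be small. The same database handles this case.

**Theorem 2.** *Theorem 1 remains true when $\lambda$ is fixed to any rational number in $(0,1]$.*

The chosen triples may now be absent from the world, so we first condition on the triples that are present. The markings that falsify $M_0$ are then just the sets of uncovered nodes lying within one of $X,Y,Z$. Appendix A.2 counts them.

### 3.3 A Query without Inversion

An *inversion* is a conflict between the variable orders required by different parts of a query. It can arise only if some atom contains two distinct variables; see Jha and Suciu [2011] for the full definition. Theorem 4 of FV asserts that every inversion-free UCQ can be evaluated in polynomial time under an MTP constraint. Consider, however, the following unary relative of $M_0$:

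$$
M_1=\exists x\exists y\;\;(R(x)\wedge U(x))\vee(R(y)\wedge V(y))\vee(U(x)\wedge V(y)).
$$

Since all its atoms are unary, $M_1$ is hierarchical and inversion-free.

**Theorem 3.** *Given an OpenPDB $\mathcal G$ with $\lambda=1$ and one MTP constraint $\Phi$ on $R$, it is NP-hard to compute $\overline P^{\Phi}_{\mathcal G}(M_1)$.*

Unless P = NP, the tractability claim is therefore false in its stated generality. The difficulty lies in the inclusion-exclusion step of the proposed algorithm. The terms in that step depend on the same completion and cannot be optimized separately. For $M_1$, optimizing them together amounts to balancing two products, which lets us encode the following NP-complete problem [Garey and Johnson, 1979, p. 224, credited there to Yao].

**Definition 4.** Given positive integers $a_1,\dots,a_n,b$, the *subset product* problem asks whether $\prod_{i\in S}a_i=b$ for some $S\subseteq\{1,\dots,n\}$.

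The reduction is in Appendix A.3. Theorems 1 and 2 do not depend on it.

## 4 Discussion, Future & Related Work

The query $M_0$, its hardness, and the encoding of triples as open atoms of $R$ are due to FV. Our contribution to that theorem is the analysis, which treats all feasible completions at once and gives the target value explicitly.

Avoiding the extreme-point stage has a benefit beyond brevity, because that stage is not valid for all UCQs. If $R(a)$ and $R(b)$ are open and the budget is $\lambda>0$, an even split gives $R(a)\wedge R(b)$ probability $\lambda^2/4$. Every feasible completion with values in $\{0,\lambda\}$ gives it probability $0$.

Setting probabilities to $1$ in order to expose a covering problem is a familiar device, used for example by Kempe et al. [2003] for influence maximization. Hardness through balancing products appears in the work of Ng et al. [2010] on scheduling and system reliability, and Theorem 3 carries that idea over to queries. Abo Khamis et al. [2025] study a related problem, in which a bounded number of facts is added to a deterministic database to maximize a query under bag semantics. They obtain a dichotomy for Boolean conjunctive queries without self-joins. FV also give a greedy approximation based on submodularity, which our results do not affect.

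FV ask for a dichotomy under MTP constraints. Theorem 3 shows that, unless P = NP, inversions cannot be the dividing line. We leave open where that line lies, even for unary vocabularies.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

*Proof.* Given a 3-dimensional matching instance, take the domain $X\cup Y\cup Z$. Give probability $1/2$ to $U(x)$, $V(y)$ and $W(z)$ for all $x\in X$, $y\in Y$ and $z\in Z$, and call a node *marked* if its atom is true. Leave $R(t)$ open for $t\in T$, and give every other atom probability $0$. Set $\bar p=n\lambda/(3n)^3$, so that the constraint reads $\sum_{t\in T}p_t\le n\lambda$. This construction takes polynomial time.

Let $\lambda=1$. With probability $8^{-n}$ no node is marked, and then $M_0$ is false. Hence every completion has $P(M_0)\le1-8^{-n}$.

If $T$ contains a perfect matching, put $p_t=1$ on its triples and $p_t=0$ elsewhere. Every node then lies in a triple of $R$, so any marked node makes $M_0$ true. The bound is attained.

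If it does not, take any feasible completion. The set $C=\{t\in T:p_t=1\}$ has at most $n$ triples, so it misses some node $v$. Consider the world in which $R$ holds exactly on $C$ and only $v$ is marked. It has probability $8^{-n}\prod_{t\in T\setminus C}(1-p_t)>0$. It falsifies $M_0$, since no triple of $R$ contains a marked node and there is only one mark. This failure is in addition to those with no mark, so $P(M_0)<1-8^{-n}$.

Thus the maximum $\overline P^{\Phi}_{\mathcal G}(M_0)$ equals $1-8^{-n}$ if and only if $T$ contains a perfect matching. ∎

### A.2 Proof of Theorem 2

We use Bernoulli's inequality, which follows from the strict convexity of $s\mapsto(1-u)^s$. For $0<u<1$ and $0\le s\le1$,

$$
1-su\ge(1-u)^s,\quad\text{with equality exactly when }s\in\{0,1\}.\tag{1}
$$

*Proof.* Use the construction of A.1 with the given $\lambda$, and fix a feasible completion. Let $H\subseteq T$ be the random set of triples on which $R$ holds, and let $h_X,h_Y,h_Z$ count the nodes it covers in $X,Y,Z$. Each count is at most $|H|$, and all three equal $|H|$ exactly when $H$ is a matching.

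The query is false exactly when the marked nodes all lie in one of $X,Y,Z$ and none of them is covered by $H$. Counting the empty marking once, this describes $2^{n-h_X}+2^{n-h_Y}+2^{n-h_Z}-2$ of the $8^n$ equally likely markings. Using independence, then (1), and then the budget, we get

$$
\begin{aligned}
8^nP(\neg M_0)+2&=2^n\,\mathbb E\big[2^{-h_X}+2^{-h_Y}+2^{-h_Z}\big]\\
&\ge3\cdot2^n\,\mathbb E\big[2^{-|H|}\big]=3\cdot2^n\prod_{t\in T}(1-p_t/2)\\
&\ge3\cdot2^n(1-\lambda/2)^{\sum_tp_t/\lambda}\\
&\ge3(2-\lambda)^n.
\end{aligned}
$$

Putting $p_t=\lambda$ on a perfect matching and $0$ elsewhere makes all three inequalities tight.

Conversely, suppose they are tight, and let $S=\{t:p_t>0\}$. Since $H=S$ with positive probability, equality in the first forces $S$ to be a matching. Equality in the last gives $\sum_tp_t=n\lambda$, so $|S|\ge n$.

Thus $\overline P^{\Phi}_{\mathcal G}(M_0)=1-8^{-n}\big(3(2-\lambda)^n-2\big)$ if and only if $T$ contains a perfect matching. ∎

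### A.3 Proof of Theorem 3

*Proof.* Given a subset product instance with $n\ge1$, append $a_{n+1}=\dots=a_{2n}=1$. The question becomes whether some $S\subseteq\{1,\dots,2n\}$ of size exactly $n$ has product $b$. Put $a_0=1/b$ and $c=1/(2b\max_ia_i)$.

On the domain $\{0,\dots,2n\}$, give $U(i)$ probability $u_i=1-ca_i$ and $V(i)$ probability $v_i=1-c/a_i$. These numbers lie in $(0,1)$ and satisfy $(1-u_i)(1-v_i)=c^2$. Give $R(0)$ probability $p_0=0$ and leave the other atoms $R(i)$ open. Set $\lambda=1$ and $\bar p=n/(2n+1)$, so that the constraint reads $\sum_ip_i\le n$.

The query $M_1$ is false exactly when $V$ and $R\cap U$ are both empty, or $U$ and $R\cap V$ are both empty. These two events have probabilities

$$
F=\prod_{i=0}^{2n}(1-v_i)(1-p_iu_i),\qquad G=\prod_{i=0}^{2n}(1-u_i)(1-p_iv_i).
$$

Their intersection is the event that $U$ and $V$ are both empty, so $P(\neg M_1)=F+G-c^{4n+2}$. The arithmetic-geometric mean inequality, (1), and the budget give

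$$
F+G\ \ge\ 2\sqrt{FG}\ \ge\ 2c^{\,2n+1+\sum_ip_i}\ \ge\ 2c^{\,3n+1}.
$$

Equality holds throughout exactly when $F=G$, every $p_i$ is $0$ or $1$, and $\sum_ip_i=n$. Completions with the last two properties correspond bijectively to the $n$-element sets $S=\{i\ge1:p_i=0\}$. For such a completion,

$$
\frac GF=\prod_{i\in S\cup\{0\}}\frac{1-u_i}{1-v_i}=\Big(\frac1b\prod_{i\in S}a_i\Big)^2 .
$$

Hence $\overline P^{\Phi}_{\mathcal G}(M_1)=1+c^{4n+2}-2c^{3n+1}$ if and only if the subset product instance has a solution. The database and this target value are computable in polynomial time. ∎
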